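# HOW MANY DIMENSIONS DOES DIMENSION-WISE DRO NEED? A CHARACTERIZATION VIA LOCALLY DECODABLE CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dataset can be annotated along many grouping dimensions. Dimension-wise DRO screens these dimensions by pairwise Cramér's V and then trains on a weighted sum of one robust risk per dimension. We ask how many of the dimensions that pass the screen are needed to reproduce this objective, to a fixed additive accuracy, for every model. Suppose each dimension has at most $G$ groups and all pairwise values of V are at most $t$, and put $s=1+(G-1)t^2$. We prove that the worst-case answer is, up to constants, the number of bits carried by a $q$-query locally decodable code of length $s$. Here $q$ is the number of moments of the group loss on which the risk depends. Consequently, $\Theta(\log s)$ dimensions are necessary and sufficient under Pearson regularization, and polylogarithmically many suffice only for risks determined by mean and variance. Under KL regularization the answer lies between $\exp\exp(c\sqrt{\log\log s})$ and $O(s^{1-c})$, and locating it is equivalent to finding the optimal length of constant-query codes. For conditional value at risk (CVaR) at inverse-polylogarithmic accuracy, we show that the exponent of the linear upper bound in $G$ cannot be improved.

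## 1 INTRODUCTION

Training data often carry several categorical annotations, each of which partitions the population into groups. Group DRO (Sagawa et al., 2020) protects the groups of one partition. Dimension-wise DRO (Anonymous, 2026) assigns a KL-regularized risk to each partition and minimizes a weighted sum of these risks. Before training, it discards dimensions until no two have a large Cramér's V, and it regards the survivors as non-redundant.

How many of the survivors are really needed? Selection sees the annotations but no model, so the retained dimensions should reproduce the objective for every bounded loss.

Earlier work bearing on this question falls into two categories. "General-purpose" results bound the number of terms needed to approximate a sum. Vector contraction (Maurer, 2016) shows that $O(G/\varepsilon^2)$ sampled dimensions suffice for Lipschitz risks. Sums of norms can be sparsified to a number of terms nearly linear in the ambient dimension (Jambulapati et al., 2023), which here is the population size. Dwork et al. (2025) characterize the number of domains needed for domain generalization by an abstract shattering parameter. "Coding-theoretic" results connect other problems to locally decodable codes (LDCs), including cotype (Briët et al., 2012) and non-redundancy of constraints (Brakensiek et al., 2026). The closest work is Briët, Dvir and Gopi (2017). They show that a distribution over smooth functions of $n$ bits whose mean is hard to approximate by sampling yields an LDC of length $n$. Conversely, they build such functions from any LDC.

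Neither category answers the question. The general bounds ignore V and do not distinguish between regularizers. The correspondence of Briët, Dvir and Gopi has one code symbol per variable, whereas our population is arbitrarily large. Its converse designs the functions to fit the code, whereas our risk is prescribed.

Our argument has three parts. **First**, we reduce selection to shattering by moments of the group loss, following Briët, Dvir and Gopi in the use of symmetrization and the Mendelson–Vershynin theorem. **Second**, we use the bound on V to compress a loss into $O(s)$ symbols from which all dimensions can be read. **Third**, we embed an arbitrary code into an arbitrary risk of sufficiently high order. This gives the following results.

- For every continuous risk, we characterize the number of dimensions needed in terms of LDCs. Cramér's V sets the length of the code, and the risk sets the number of queries. For KL regularization at fixed accuracy, this improves $O(G)$ to $O(s^{1-c})$ and rules out every polylogarithmic bound.
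- We prove an exponential separation between two standard risks. At inverse-polylogarithmic accuracy, Pearson regularization needs polylogarithmically many dimensions and CVaR needs nearly linearly many.

## 2 PRELIMINARIES

This section fixes notation for the risks, the association measure and the codes.

### 2.1 DIMENSION-WISE ROBUST RISKS

A population is a finite set $\mathcal Z$ with a positive probability distribution $p$. A model enters only through its *loss profile* $\ell:\mathcal Z\to[0,1]$. A dimension $A_k$ is a partition of $\mathcal Z$ into groups. Let $P_k$ be conditional expectation given $A_k$, an orthogonal projection on $L^2(p)$. The law of $P_k\ell$ places mass $p(g)$ at the mean loss of group $g$.

A *risk* is a weakly continuous map $r$ from probability measures on $[0,1]$ to $[0,1]$. The risk of dimension $k$ and the objective with weights $w\in\Delta_K$ are

$$L^{(k)}(\ell)=r(\text{law of }P_k\ell),\qquad F_w(\ell)=\sum_{k=1}^K w_kL^{(k)}(\ell).$$

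Writing $U$ for the random group loss, three standard examples are

$$r_{\rm KL}=\rho\log\mathbb E e^{U/\rho},\qquad r_{\rm P}=\mathbb EU+\frac{\operatorname{Var}U}{2\rho},\qquad r_{\rm CVaR}=\mathbb EU+\min_c\mathbb E|U-c|.$$

The first is the risk of Dimension-wise DRO, with the group frequencies as reference distribution. The second replaces KL by half of Pearson's $\chi^2$ divergence (cf. Duchi & Namkoong, 2019). For it we assume $\rho\ge1$, so that the nonnegativity constraint on group weights is inactive. The third is CVaR at level $1/2$, the mean over the worse half of the group losses (cf. Oren et al., 2019).

### 2.2 CRAMÉR'S V

If $A_j,A_k$ have $G_j,G_k\ge2$ groups, then $V_{jk}^2=\phi_{jk}^2/(\min(G_j,G_k)-1)$, where

$$1+\phi_{jk}^2=\sum_{g\in A_j,\ g'\in A_k}\frac{p(g\cap g')^2}{p(g)p(g')}=\|P_jP_k\|_{\rm HS}^2. \tag{1}$$

The second equality follows by using normalized group indicators as orthonormal bases.

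A *$(G,t)$-family* is any finite list of dimensions, on any population, each with between $2$ and $G$ groups, such that $V_{jk}\le t$ for $j\ne k$. The value $t=1$ means no screening. In such a family,

$$\|P_jP_k\|_{\rm HS}^2\le s:=1+(G-1)t^2\qquad(j\ne k). \tag{2}$$

### 2.3 LOCALLY DECODABLE CODES

Throughout, $\mathbb E_x$ and $\mathbb E_k$ average uniformly over $x\in\{\pm1\}^K$ and $k\in[K]$. A *$(q,\delta)$-code* of length $n$ consists of a map $C:\{\pm1\}^K\to\{\pm1\}^n$ and, for each $k$, a collection $H_k$ of disjoint $q$-subsets of $[n]$, called edges, such that

$$\mathbb E_x\mathbb E_k\,x_kS_k(x)\ge\delta,\qquad S_k(x):=\frac1n\sum_{e\in H_k}\prod_{i\in e}C(x)_i. \tag{3}$$

Let $\mathcal K_{q,\delta}(n)$ be the largest $K$ among such codes of length at most $n$, or $1$ if there is none. Up to constants, this is the usual notion of a binary $q$-query LDC (Katz & Trevisan, 2000; see Remark A.3). For fixed $q$ and $\delta$, the following bounds are known.

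- $\mathcal K_{2,\delta}(n)=O(\log n)$ (Kerenidis & de Wolf, 2004), and the Hadamard code gives $\mathcal K_{2,1/2}(n)\ge\lfloor\log_2n\rfloor$.
- $\mathcal K_{q,\delta}(n)=O(n^{1-2/q}\log n)$, by Kerenidis & de Wolf (2004) for even $q$ and Janzer & Manohar (2025) for odd $q$.
- For some $\delta,c>0$ and all large $n$, $\mathcal K_{3,\delta}(n)\ge\exp\exp(c\sqrt{\log\log n})$. This restates the binary three-query codes of length $2^{2^{O((\log\log K)^2)}}$ in arXiv:2612.15483, Theorem 25(c). The codes of Efremenko (2012) already give superpolylogarithmic growth.

## 3 METHOD

We first define the selection problem (Section 3.1) and the property of a risk that governs it (Section 3.2). The characterization follows in Section 3.3.

### 3.1 DIMENSION SELECTION

Let $m_r(G,t,\varepsilon)$ be the least $m$ with the following property. For every $(G,t)$-family and every $w\in\Delta_K$, some $w'\in\Delta_K$ with at most $m$ nonzero entries satisfies

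$$\sup_{\ell:\mathcal Z\to[0,1]}|F_w(\ell)-F_{w'}(\ell)|\le\varepsilon. \tag{4}$$

Over any model class, a minimizer of $F_{w'}$ is then $2\varepsilon$-optimal for $F_w$.

All our upper bounds use the same rule: draw $m$ indices independently from $w$, and let $w'$ be their empirical distribution. Only the drawn dimensions need to be annotated. Our lower bounds hold for every rule.

### 3.2 THE ORDER OF A RISK

The *order* $q(r)$ is the least $q$ such that $r(\mu)$ is determined by the first $q$ moments of $\mu$. It is $\infty$ if there is no such $q$. Empirical risk minimization has order $1$, and $r_{\rm P}$ has order $2$.

To detect higher order, take $a\ge0$ and $h>0$ with $a+qh\le1$, and define

$$\mathrm{Bin}=2^{-q}\sum_{i=0}^q\binom qi\delta_{a+ih},\qquad D=2^{-q}\sum_{i=0}^q(-1)^i\binom qi\delta_{a+ih}. \tag{5}$$

The signed measure $D$ annihilates polynomials of degree below $q$. Hence the probability measures $\mathrm{Bin}\pm D$ share their first $q-1$ moments. Since $\int e^{u/\rho}\,dD=2^{-q}e^{a/\rho}(1-e^{h/\rho})^q\ne0$, the KL risk has infinite order.

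### 3.3 THEORETICAL GUARANTEES

**How many dimensions suffice?** The $q$-th moment of the group loss is the expected product of $q$ losses drawn from a common group, so it acts as a $q$-query decoder. If many dimensions are indispensable, their moments can be raised and lowered independently, and the loss profile encodes a long message. Bound (2) lets us shorten this encoding to $O(s)$ symbols without adding queries.

**Theorem 3.1 (Upper Bound).** *Let $q(r)\ge2$ and $\varepsilon>0$. There are a finite $q$ with $2\le q\le q(r)$ and constants $\delta,C>0$, depending only on $r$ and $\varepsilon$, such that for all $G\ge2$ and $t\in[0,1]$,*

$$m_r(G,t,\varepsilon)\le C\,\mathcal K_{q,\delta}(Cs).$$

*Sampling at least this many dimensions achieves (4) in expectation. If $q(r)$ is finite, one may take $q=q(r)$.*

**How many dimensions are necessary?** A decoder reads a parity, while a risk sees only group averages. Random masking hides everything about $q$ bits except their parity, so that their suitably scaled sum has law $\mathrm{Bin}\pm D$. Every risk of order at least $q$ responds to some perturbation of this form.

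**Theorem 3.2 (Lower Bound).** *Let $q$ be finite with $2\le q\le q(r)$, and let $\delta>0$. There are $\varepsilon,c>0$, depending only on $r,q,\delta$, such that for all $G\ge2$ and $t\in[0,1]$,*

$$m_r(G,t,\varepsilon)\ge c\,\mathcal K_{q,\delta}(cs).$$

Neither bound involves the number of candidate dimensions or the population size. In particular, passing the screen does not certify non-redundancy. When $t=O(G^{-1/2})$, a bounded number of dimensions reproduces the objective, however many have passed.

**What about adaptive weights?** Anonymous (2026) argues that its Hedge weights approach a softmax of the risks. For fixed $\tau\ge0$, Theorem 3.1 extends to the resulting objective

$$\frac{\sum_kw_ke^{\tau L^{(k)}}L^{(k)}}{\sum_kw_ke^{\tau L^{(k)}}}.$$

Indeed, the risks $re^{\tau(r-1)}$ and $e^{\tau(r-1)}$ have order at most $q(r)$, one sample approximates both, and the second is at least $e^{-\tau}$.

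For the hard maximum over dimensions, no reduction is possible. If the dimensions are independent fair bits and $\ell$ is the $k$-th bit, the KL risk exceeds $1/2$ along dimension $k$ and equals $1/2$ along all others.

## 4 CONSEQUENCES FOR STANDARD RISKS

Substituting the bounds of Section 2.3 into the two theorems gives a classification.

**Corollary 4.1 (Fixed Accuracy).** *For each risk and each sufficiently small fixed $\varepsilon>0$, the following bounds hold as $s\to\infty$. The constants depend on $r$ and $\varepsilon$.*

| Order of the risk | Lower bound on $m_r$ | Upper bound on $m_r$ |
|---|---|---|
| At most $1$ | $1$ | $1$ |
| $2$ (Pearson) | $\Omega(\log s)$ | $O(\log s)$ |
| $3\le q<\infty$ | $\exp\exp(c\sqrt{\log\log s})$ | $O(s^{1-2/q}\log s)$ |
| $\infty$ (KL) | $\exp\exp(c\sqrt{\log\log s})$ | $O(s^{1-c})$ |

*Thus polylogarithmically many dimensions suffice at every fixed accuracy if and only if the risk is a function of mean and variance.*

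The first row holds because $\mathbb EP_k\ell$ does not depend on $k$. The gaps in the last two rows are exactly the gaps in current knowledge of LDCs. For example, the KL risk requires $s^{\Omega(1)}$ dimensions at some fixed accuracy, along some sequence $s\to\infty$, if and only if there is an infinite family of constant-query LDCs of polynomial length.

For CVaR, letting the accuracy shrink slowly removes the dependence on this open problem.

**Theorem 4.2 (Vanishing Accuracy).** *For all $G\ge2$, $t\in[0,1]$ and $\varepsilon\in(0,1)$,*

$$m_{\rm P}(G,t,\varepsilon)=O\big(\varepsilon^{-2}\log(G/\varepsilon)\big),\qquad m_{\rm CVaR}(G,t,\varepsilon)=O(\varepsilon^{-2}G).$$

*For fixed $t\in(0,1]$ and $\zeta\in(0,1)$, and all large $G$,*

$$m_{\rm CVaR}\big(G,t,(\log G)^{-7/\zeta}\big)\ge G^{1-\zeta}.$$

Appendix A proves the three theorems.

## 5 CONCLUSION

The number of dimensions that a dimension-wise objective needs is governed by the order of its risk and by $1+(G-1)t^2$, which is Cramér's V with its normalization undone. The answer is explicit for mean–variance risks. For KL regularization we obtain an equivalence, and its numerical value remains open with the corresponding coding problem.

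These are worst-case asymptotic results with large constants, and they make no prediction for benchmarks with two or three dimensions. A natural next question is which model classes are too restricted to encode long messages in their losses.

## A THEORETICAL ANALYSIS

Section A.1 relates selection to shattering. Sections A.2, A.3 and A.4 prove Theorems 3.1, 3.2 and 4.2, respectively. Norms of functions on $\mathcal Z$ are taken with respect to $p$.

### A.1 SHATTERING AND SELECTION

A set $I$ of dimensions is *$\gamma$-shattered* by a risk if there are levels $v_k$ and profiles $\ell^x$, for $x\in\{\pm1\}^I$, such that $x_k(L^{(k)}(\ell^x)-v_k)\ge\gamma$ for all $x$ and all $k\in I$. Let $d(\gamma)$ be the largest size of such a set.

We use Theorem 1 of Mendelson & Vershynin (2003). It gives absolute constants $C_0,c_0$ such that, under any probability measure on $[K]$ and for $0<\eta<1$, the vectors $(L^{(k)}(\ell))_k$ have an $L^2$ cover of radius $\eta$ and size

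$$N\le(2/\eta)^{C_0d(c_0\eta)}. \tag{6}$$

Each moment $M_j(\mu)=\int u^jd\mu$ is itself a risk. Write $d_j$ for its shattering function.

**Lemma A.1 (Shattering Controls Selection).**

*(i) If $\mathbb E_x\sup_\ell\mathbb E_k\,x_kL^{(k)}(\ell)\ge\beta>0$, then $d(c_0\beta/2)\ge c_\beta K$, where $c_\beta>0$ depends only on $\beta$.*

*(ii) If a $(G,t)$-family of $K$ dimensions is $\gamma$-shattered, then $m_r(G,t,\varepsilon)>K/2$ for every $\varepsilon<\gamma$.*

*(iii) Let $q(r)\ge2$ and $\varepsilon\in(0,1)$. There are a finite $q\in[2,q(r)]$ and $\gamma,C>0$, depending only on $r$ and $\varepsilon$, such that sampling $m\ge C(1+\max_{j\le q}d_j(\gamma))$ dimensions achieves (4) in expectation. If $q(r)$ is finite, one may take $q=q(r)$.*

*Proof.* (i) Take a cover of radius $\beta/2$. The maximal inequality for $N$ Rademacher sums gives $\beta\le\beta/2+\sqrt{2\log N/K}$. Now apply (6).

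(ii) Let $w$ be uniform, and let $w'$ have at most $K/2$ nonzero entries, so that $\|w-w'\|_1\ge1$. Let $x_k$ be the sign of $w_k-w_k'$. Then

$$(F_w-F_{w'})(\ell^x)-(F_w-F_{w'})(\ell^{-x})\ge2\gamma.$$

One of the two profiles therefore violates (4).

(iii) The pairs $(\mu,\nu)$ with $|r(\mu)-r(\nu)|\ge\varepsilon/8$ form a compact set. Each such pair differs in a moment of index at most $q(r)$. For infinite order, this holds because moments determine measures on $[0,1]$. By compactness, there are a finite $q\in[2,q(r)]$ and $\Lambda\ge1$ such that, for all $\mu,\nu$,

$$|r(\mu)-r(\nu)|\le\frac\varepsilon8+\Lambda\sum_{j\le q}|M_j(\mu)-M_j(\nu)|. \tag{7}$$

Increasing $q$ preserves this inequality.

Fix the sampled indices. Under their empirical measure, cover each moment class at radius $\eta=\varepsilon/(16\Lambda q)$. For each choice of one ball per moment that is realized by some profile, select one such profile. By (7), the selected profiles give an $L^1$ cover of the risk vectors of radius $\varepsilon/4$. By (6), its size satisfies $\log N\le C'\max_jd_j(c_0\eta)$. Symmetrization and the maximal inequality bound the expected error by

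$$2\left(\frac\varepsilon4+\sqrt{\frac{2\log(2N)}m}\right).$$

This is at most $\varepsilon$ when $m\ge32\log(2N)/\varepsilon^2$. □

### A.2 FROM DIMENSIONS TO CODES

We start with a routine passage from fractional to integral matchings.

**Lemma A.2 (Rounding).** *Let $1\le j\le q$. Suppose that vectors $c^{1,x},\dots,c^{j,x}\in[-1,1]^n$ and nonnegative measures $\nu_k$ on $[n]^j$, with all one-coordinate marginals pointwise at most $1/n$, satisfy*

$$\mathbb E_x\mathbb E_k\,x_k\sum_{i\in[n]^j}\nu_k(i)\prod_{l=1}^jc^{l,x}_{i_l}\ge\beta>0.$$

*Then $K\le\mathcal K_{q,\beta^2/(4q^2)}(qn)$.*

*Proof.* By adding all-one vectors with independent uniform indices, assume $j=q$. Concatenate the $q$ vectors into a codeword.

Each $\nu_k$ has mass at most $1$. Make $N=\lfloor\beta n/(2q)\rfloor+1$ independent draws from it, where the missing mass produces no tuple. Let $H_k$ consist of the drawn tuples that share no codeword position with another draw. Conditional on its value, a draw is discarded with probability at most $(N-1)q/n\le\beta/2$. The expected left side of (3) is therefore at least $N\beta/(2qn)\ge\beta^2/(4q^2)$.

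Fix matchings attaining this value. For each $x$, the quantity $\mathbb E_kx_kS_k(x)$ is multilinear in the codeword. We can thus move the codeword to a vertex of the cube without decreasing it. □

**Remark A.3 (Relation to Standard LDCs).** Given a $(q,\delta)$-code, decode bit $k$ by choosing each edge of $H_k$ with probability $1/n$ and returning its product, and otherwise tossing a coin. This is an average-case smooth code. By Lemma 1.11 of Briët et al. (2017), it yields a standard $q$-query LDC of the same length with $\Omega_\delta(K)$ bits, constant radius and constant advantage.

Conversely, the proof of their Theorem 1.5 expresses the expected output of each decoder of a standard LDC as a polynomial of degree at most $q$. The coefficients involving any one variable have absolute sum $O(1/n)$. The constant term is uncorrelated with $x_k$, so the terms of some fixed positive degree and fixed coefficient sign have constant average correlation with $x_k$. After rescaling, and replacing $x$ by $-x$ if that sign is negative, Lemma A.2 applies.

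The next lemma is where Cramér's V enters. It combines a spectral cutoff, in the spirit of weak regularity (Frieze & Kannan, 1999), with Maurey's sampling argument.

**Lemma A.4 (Compression).** *Let $0<\eta<1$, $B=\eta^{-9}$ and $n\ge s\eta^{-20}$. Consider a $(G,t)$-family with $K\ge2\eta^{-5}$ and any profiles $\ell^x$. There are vectors $c^x\in[-1,1]^n$ and functions $b_{k,i}\ge0$ on $\mathcal Z$, the latter independent of $x$, such that*

$$\sum_ib_{k,i}\le1,\qquad\mathbb Eb_{k,i}\le\frac1n,\qquad\mathbb E_x\mathbb E_k\Big\|P_k\ell^x-B\sum_ic_i^xb_{k,i}\Big\|_1\le5\eta.$$

*Proof.* **Step 1: Construct a kernel.** Put

$$\bar P=\mathbb E_kP_k,\qquad T=\frac1{K(K-1)}\sum_{j\ne k}P_jP_k.$$

Since $P_k^2=P_k$, we have $\bar P^2-T=(\bar P-T)/K$, which has operator norm at most $2/K$. Write $Tf(z)=\mathbb E_{z'}\tau(z,z')f(z')$. The kernel $\tau$ is nonnegative and has mean $1$ in each variable. By (2) and the triangle inequality, $\mathbb E\tau^2=\|T\|_{\rm HS}^2\le s$.

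**Step 2: Approximate the profile in the range of $T$.** Let $\Pi$ be the spectral projection of $\bar P$ onto eigenvalues at least $\eta^2$. For a profile $\ell$, the residual $e=\ell-\Pi\ell$ satisfies

$$\mathbb E_k\|P_ke\|_2^2=\langle e,\bar Pe\rangle\le\eta^2.$$

Let $f_0=\bar P^{-2}\Pi\ell$, with the inverse taken on the range of $\Pi$. Then $\|f_0\|_2\le\eta^{-4}$ and $\|\Pi\ell-Tf_0\|_2\le2\eta^{-4}/K\le\eta$.

Let $f$ be $f_0$ clipped to $[-B,B]$. Then $\|f-f_0\|_1\le\|f_0\|_2^2/B\le\eta$. Both $T$ and $P_k$ are contractions of $L^1$, so

$$\mathbb E_k\|P_k\ell-P_kTf\|_1\le3\eta. \tag{8}$$

Write $f^x$ for the function obtained from $\ell^x$.

**Step 3: Sample the kernel.** Draw $z_1,\dots,z_n$ independently from $p$, and define

$$a_{k,i}=\frac1nP_k[\tau(\cdot,z_i)],\qquad W_k=\sum_ia_{k,i},\qquad b_{k,i}=\frac{a_{k,i}}{\max(1,W_k)},\qquad c_i^x=\frac{f^x(z_i)}B.$$

For every sample, $a_{k,i}$ has mean $1/n$ on $\mathcal Z$. This gives the first two claims.

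If $|f|\le B$, then $\sum_if(z_i)a_{k,i}$ is an average of $n$ independent $L^2$-valued variables with mean $P_kTf$ and second moment at most $B^2s$. Its expected $L^1$ distance from $P_kTf$ is thus at most $B\sqrt{s/n}\le\eta$. Apply this to $f^x$ and to the constant function $B$. The second application bounds the expectation of $B\|W_k-1\|_1$ by $\eta$.

Replacing $a_{k,i}$ by $b_{k,i}$ changes $\sum_if^x(z_i)a_{k,i}$ pointwise by at most $B(W_k-1)_+$. Together with (8), the third claim holds in expectation over the sample. It therefore holds for some sample. □

**Proof of Theorem 3.1.** We may assume $\varepsilon<1$. Take $q$ and $\gamma$ from Lemma A.1(iii). It suffices to bound the size $K$ of a subfamily that is $\gamma$-shattered by some $M_j$ with $j\le q$. Since $\mathbb E_xx_k=0$, the levels cancel and

$$\mathbb E_x\mathbb E_k\,x_k\,\mathbb E(P_k\ell^x)^j\ge\gamma.$$

A single approximation cannot be substituted into all $j$ factors, because its sup norm grows as its error shrinks. We use a finer approximation for each successive factor. For $l=1,\dots,j$, define

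$$\eta_l=\frac\gamma{10jB_1\cdots B_{l-1}},\qquad B_l=\eta_l^{-9},$$

and put $n=\lceil s\eta_j^{-20}\rceil$. If $K<2\eta_j^{-5}$, then $K$ is bounded by a constant. Otherwise, Lemma A.4 with parameter $\eta_l$ gives functions $Y_l=B_l\sum_ic^{l,x}_ib^l_{k,i}$ with $|Y_l|\le B_l$.

Writing $U=P_k\ell^x\in[0,1]$, we have

$$Y_1\cdots Y_j-U^j=\sum_{l=1}^jY_1\cdots Y_{l-1}(Y_l-U)U^{j-l}.$$

The $L^1$ norm of this difference, averaged over $x$ and $k$, is at most $\sum_l5\eta_lB_1\cdots B_{l-1}=\gamma/2$.

Set $\nu_k(i)=\mathbb E\prod_lb^l_{k,i_l}$. Its marginals are at most $1/n$ by the first two claims of Lemma A.4. Lemma A.2 now applies with $\beta=\gamma/(2B_1\cdots B_j)$. It gives $K\le\mathcal K_{q,\delta}(Cs)$, where $\delta$ and $C$ can be chosen to depend only on $q$ and $\gamma$. □

### A.3 FROM CODES TO DIMENSIONS

**Lemma A.5 (A Visible Perturbation).** *Let $q$ be finite with $2\le q\le q(r)$. There are a grid $\Gamma=\{0,1/N,\dots,1\}$, a measure $D$ of the form (5) supported on $\Gamma$, a probability measure $\mu$ on $\Gamma$, and $u_1>0$ with the following properties. The measure $\mu+uD$ is positive at every point of $\Gamma$ for $0\le u\le u_1$, and $r(\mu+u_1D)\ne r(\mu)$.*

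*Proof.* Suppose not, and fix $N\ge q$. The signed measures on $\Gamma$ that annihilate polynomials of degree below $q$ form a space of dimension $N+1-q$. The $N+1-q$ translates of $D$ with $h=1/N$ lie in this space. They are linearly independent, since their leftmost atoms differ, so they span it.

Consider the strictly positive probability measures on $\Gamma$ with prescribed first $q-1$ moments. They form a relatively open convex set. Nearby points of this set are joined within it by short segments parallel to the translates of $D$. By supposition, $r$ is constant on each such segment. Hence $r$ is locally constant, and therefore constant, on the set.

Now let $\nu,\nu'$ be any two probability measures on $[0,1]$ with equal first $q-1$ moments. For each, draw $U$ from it, take the law of $\mathrm{Binomial}(N,U)/N$, and mix in the uniform law on $\Gamma$ with weight $1/N$. The $j$-th binomial moment is a polynomial of degree at most $j$ in $U$. The two resulting measures thus have equal first $q-1$ moments and are strictly positive, so they have equal risk.

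As $N\to\infty$, they converge weakly to $\nu$ and $\nu'$. Therefore $r(\nu)=r(\nu')$, contradicting $q\le q(r)$. □

**Lemma A.6 (Passing the Screen).** *Any list of partitions of a population with at most $s$ points can be turned into a $(G,t)$-family without changing the laws of $P_k\ell$ for the original profiles $\ell$.*

*Proof.* Each partition has at most $s\le G$ groups, and (1) gives $1+\phi_{jk}^2\le|\mathcal Z|\le s$. For each $k$, enlarge the population by a fresh independent uniform label. Use it to split one group of $A_k$ so that there are exactly $G$ groups.

Independent splitting changes neither the group-loss laws nor the sum in (1). Hence $V_{jk}^2\le(s-1)/(G-1)=t^2$. □

**The masking construction.** Both lower bounds use the following form of additive secret sharing. Take a map $C$ of length $n$ whose matchings $H_k$ all have $\theta n$ edges of size $q$. Let $\mathcal Y$ be a multiset of vectors in $\{\pm1\}^q$ with product $1$, such that each coordinate has mean zero over $\mathcal Y$. On the uniform population $[n]\times[q]\times\mathcal Y$, define

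$$\ell^x(i,l,y)=a+qh\,\frac{1-y_lC(x)_i}2.$$

For every edge $\{i_1<\dots<i_q\}\in H_k$ and every $y\in\mathcal Y$, dimension $k$ has the group $\{(i_l,l,y):l\in[q]\}$. Its mean loss is

$$a+h\,\#\{l:y_lC(x)_{i_l}=-1\}. \tag{9}$$

All other points are singleton groups. The groups belonging to one edge have total mass $1/n$. The singletons have total mass $1-\theta$, divided equally between the losses $a$ and $a+qh$.

**Proof of Theorem 3.2.** Take $\Gamma,D,\mu,u_1$ from Lemma A.5, and a $(q,\delta)$-code with $K$ bits and length $n_0$.

**Step 1: Equalize the matchings.** Append $qn_0$ coordinates equal to $1$, and use them to fill each $H_k$ to exactly $n_0$ edges. The new edges contribute nothing to the expectation in (3). We now have $n=(q+1)n_0$, $\theta=1/(q+1)$ and

$$\mathbb E_x\mathbb E_k\,x_kS_k(x)\ge\delta':=\delta/(q+1).$$

**Step 2: Mask the code.** Apply the construction with $\mathcal Y$ consisting of all vectors of product $1$, and with $a,h$ as in $D$. If the code symbols on an edge have product $\sigma$, the masked symbols are uniform among vectors of product $\sigma$. Thus (9) has law $\mathrm{Bin}+\sigma D$.

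The law of $P_k\ell^x$ is consequently $\kappa+S_k(x)D$, where

$$\kappa=\theta\,\mathrm{Bin}+\tfrac{1-\theta}2(\delta_a+\delta_{a+qh})$$

depends on neither $k$ nor $x$.

**Step 3: Add a background population.** Choose $\lambda>0$ smaller than every atom of every $\mu+uD$ with $u\in[0,u_1]$. For a given such $u$, scale the masked population to total mass $\lambda$. For each $v\in\Gamma$, add a point with loss $v$ and mass $(\mu+uD-\lambda\kappa)(\{v\})$, which is a singleton in every dimension. Then

$$L^{(k)}(\ell^x)=\psi(u+\lambda S_k(x)),\qquad\psi(u):=r(\mu+uD).$$

**Step 4: Average over the background.** The function $\psi$ is continuous on a neighborhood of $[0,u_1]$. With $J=\psi(u_1)-\psi(0)\ne0$, continuity alone gives

$$\int_0^{u_1}[\psi(u+v)-\psi(u)]\,du=Jv+o(v)\qquad(v\to0).$$

Since $|S_k|\le1$ and $\mathbb E_xx_k=0$, a sufficiently small $\lambda$, depending only on $r,q,\delta$, ensures

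$$\left|\int_0^{u_1}\mathbb E_x\mathbb E_k\,x_k\psi(u+\lambda S_k(x))\,du\right|\ge\frac{\lambda|J|\delta'}2.$$

For some $u$, after replacing $\ell^x$ by $\ell^{-x}$ if necessary, the hypothesis of Lemma A.1(i) holds with $\beta=\lambda|J|\delta'/(2u_1)$. Hence $\Omega(K)$ dimensions are shattered with a constant margin.

**Step 5: Count the points.** The population has at most $C_1n_0$ points, where $C_1$ depends only on $r$ and $q$. Start from a code attaining $\mathcal K_{q,\delta}(s/C_1)$. If no code of that length exists, the theorem is trivial. Apply Lemma A.6, and then apply Lemma A.1(ii) to the shattered subfamily. □

### A.4 VANISHING ACCURACY

**Proof of Theorem 4.2.**

**Step 1: Upper bounds.** Let $k_1,\dots,k_m$ be the sampled indices, and let $\sigma_i,\sigma_{ig}$ be independent signs.

The Pearson risk equals $\langle\ell,P_k\ell\rangle/(2\rho)$ plus a term independent of $k$. By symmetrization, its expected error is at most $\mathbb E\|\sum_i\sigma_iP_{k_i}\|/(\rho m)$. For symmetric $d\times d$ matrices, the matrix Khintchine inequality (Tropp, 2015) states that

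$$\mathbb E\Big\|\sum_i\sigma_iX_i\Big\|\le\Big(2\Big\|\sum_iX_i^2\Big\|\log(2d)\Big)^{1/2}.$$

The ranges of the sampled projections span a space of dimension at most $mG$. The error is therefore at most $\sqrt{2\log(2mG)/m}$, which gives the first bound.

CVaR is the maximum of $\mathbb E[\xi U]$ over densities $0\le\xi\le2$. It is thus $\sqrt2$-Lipschitz in the Euclidean vector with coordinates $\langle\ell,\mathbf 1_g/\sqrt{p(g)}\rangle$, $g\in A_k$. Maurer's inequality bounds the Rademacher supremum of $L$-Lipschitz functions of vectors by $\sqrt2L$ times that of their coordinates. Hence

$$\mathbb E\sup_\ell\sum_i\sigma_iL^{(k_i)}(\ell)\le2\,\mathbb E\Big\|\sum_i\sum_{g\in A_{k_i}}\sigma_{ig}\frac{\mathbf 1_g}{\sqrt{p(g)}}\Big\|_2\le2\sqrt{mG}.$$

The zero profile has zero risk, so inserting absolute values costs at most a factor $2$. Symmetrization gives expected error at most $8\sqrt{G/m}$.

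**Step 2: Choose a Reed–Muller code.** Let $q$ be the least power of two with $q\ge(\log_2G)^{2/\zeta}$, and let $d=\lfloor\log_qG\rfloor-8$. For large $G$ we have $2\le d\le q^{\zeta/2}$. The polynomial functions on $\mathbb F_q^d$ of total degree at most $q-2$ form a space of dimension

$$K=\binom{q-2+d}d\ge(q/d)^d\ge(G/q^9)^{1-\zeta/2}\ge2G^{1-\zeta}.$$

Choose points $z_1,\dots,z_K$ at which their values can be prescribed freely. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For each $x$, choose a polynomial $f_x$ with $\chi(f_x(z_k))=x_k$ for all $k$, and set $C(x)_z=\chi(f_x(z))$.

A polynomial of degree at most $q-2$ sums to zero on every line. On each line through $z_k$, with $z_k$ removed, the product of the code symbols is therefore $x_k$. These $(q^d-1)/(q-1)$ punctured lines are disjoint.

Append $q^d$ coordinates equal to $1$. For each $k$, add a different one of them to each punctured line. This gives length $n=2q^d$ and matchings of $q$-sets with common density $\theta\ge1/(2q)$. Every edge of $H_k$ has product exactly $x_k$.

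**Step 3: Choose a small set of masks.** Let $\xi_1,\dots,\xi_q$ be independent signs with sum $R$, and put $\omega=\mathbb E[|R|\,\xi_1\cdots\xi_q]$. The sum $R'=\xi_3+\dots+\xi_q$ is even, so averaging $|R|\xi_1\xi_2$ over $\xi_1,\xi_2$ gives

$$\tfrac14\big(|R'+2|-2|R'|+|R'-2|\big)=\mathbf 1\{R'=0\}.$$

On the event $R'=0$, the product $\xi_3\cdots\xi_q$ is constant. Thus $|\omega|=\Pr(R'=0)\ge1/q$.

If $c\in\{\pm1\}^q$ has product $\sigma$, and $y$ is uniform among vectors of product $1$, then $\mathbb E|\langle y,c\rangle|=\mathbb E|R|+\sigma\omega$. Draw $q^6$ such vectors $y$ independently. By Hoeffding's inequality, the empirical mean deviates by more than $1/(2q)$ for some $c$ with probability at most $2^{q+1}e^{-q^2/2}<1$.

Fix a sample with no such deviation, and let $\mathcal Y$ consist of this sample and its negatives. The negatives also have product $1$, because $q$ is even.

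**Step 4: Evaluate the risk.** Apply the masking construction with $a=0$ and $h=1/q$. Since $\mathcal Y=-\mathcal Y$, the group loss $U$ is symmetric about $1/2$, and its CVaR equals $1/2+\mathbb E|U-1/2|$. By (9),

$$L^{(k)}(\ell^x)=\frac12+\frac{1-\theta}2+\frac\theta{2q}\big(\mathbb E|R|+x_k\omega+e_{k,x}\big),\qquad|e_{k,x}|\le\frac1{2q}.$$

After replacing $\ell^x$ by $\ell^{-x}$ if $\omega<0$, all $K$ dimensions are shattered with margin $\theta/(4q^2)\ge1/(8q^3)$. For large $G$, this margin exceeds $(\log G)^{-7/\zeta}$, and the population size satisfies

$$4q^{d+7}\le4G/q\le t^2G\le s.$$

Lemmas A.6 and A.1(ii) give $m_{\rm CVaR}\big(G,t,(\log G)^{-7/\zeta}\big)>K/2\ge G^{1-\zeta}$. □
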